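\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stack}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\title{A multilevel method with nearly optimal worst-case matrix-vector complexity for computing a partial generalized singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A method is developed for computing the $\ell$ generalized singular value decomposition (GSVD) components of a normalized regular pair $(A,B)$ that are closest to a target in the chordal metric, using only products with $A$, $B$ and their transposes. If these components are separated from the others by a gap $\gamma>0$, the method needs $\ell\CC$ products up to logarithmic factors. Here $\CC$ is the norm of the right generalized singular vector matrix after each column has been divided by its own gap. It never exceeds the cost $\kappa/\gamma$ of nested polynomial iterations at an interior target, where $\kappa$ is the condition number of the stacked matrix, and it can be as small as the square root of that cost. For one component and a well placed target, with the two closest generalized singular values nontrivial, $\CC$ is at most six times the condition number of the left generalized singular vectors. The main ingredient is a multilevel solver for the indefinite shifted systems that underlie Jacobi--Davidson correction equations. With no assumption on gaps or conditioning, the solver also yields, in $1/\varepsilon$ products up to logarithmic factors, a component with backward error $\varepsilon$ that is closest to the target up to its own first order error bound. In the worst case both bounds are optimal up to logarithmic factors among all randomized algorithms. The two GSVD algorithms succeed with probability at least $0.99$, and the analysis is in exact arithmetic.
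\end{abstract}

\noindent\textbf{Key words.} Generalized singular value decomposition, interior eigenvalue, correction equation, inner iteration, multilevel method, backward error, matrix-vector complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 65F10, 15A18, 65Y20

\section{Introduction}\label{sec:1}

The generalized singular value decomposition (GSVD), due to Van Loan \cite{vanloan} and Paige and Saunders \cite{paige}, extends the singular value decomposition (SVD) to two matrices with the same number of columns. It is a basic tool in regularization, constrained least squares and discriminant analysis. For large matrices one computes only a few components, and the work is measured by the number of matrix-vector products. This paper asks how many products are needed for the components near a given target.

Let $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{p\times n}$. We assume that $(A,B)$ is \emph{regular}, that is, $Z=\stack{A}{B}$ has full column rank, and that it is normalized so that $\|Z\|\le1$. There are a nonsingular $X=[x_1,\dots,x_n]$ and angles $\varphi_i\in[0,\pi/2]$ such that
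\begin{equation}\label{gsvd}
X^TA^TAX=\diag\{\alpha_i^2\},\quad X^TB^TBX=\diag\{\beta_i^2\},\quad \alpha_i=\sin\varphi_i,\quad \beta_i=\cos\varphi_i .
\end{equation}
The generalized singular values are $\sigma_i=\tan\varphi_i$, and those different from $0$ and $\infty$ are called nontrivial. The left generalized singular vectors are given by $Ax_i=\alpha_iu_i$ and $Bx_i=\beta_iv_i$. Since $ZX$ has orthonormal columns,
\[
\|X^{-1}\|=\|Z\|\le1,\qquad \|x_i\|\ge1,\qquad \kappa:=\|X\|=1/\sigma_{\min}(Z).
\]
Thus $\kappa$ is the condition number of $Z$ when $\|Z\|=1$.

Given a target $\tau=\tan\varphi_\tau\in[0,\infty]$, put $d_i=|\varphi_i-\varphi_\tau|$, so that $\sin d_i$ is the chordal distance between $\sigma_i$ and $\tau$. We label all $n$ components, trivial ones included, so that
\[
d_1\le d_2\le\dots\le d_n .
\]
For $1\le\ell<n$ the desired subspace is $\X_\ell=\operatorname{span}\{x_1,\dots,x_\ell\}$, and the gap is $\gamma=d_{\ell+1}-d_\ell$.

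Hochstenbach \cite{hochstenbach} introduces a Jacobi--Davidson (JD) method for problems of this kind. Huang and Jia \cite{hj} propose the cross-product free method CPF-JDGSVD, whose extraction works on $A$ and $B$ directly; harmonic variants are given in \cite{hjharmonic}. The cost of these methods lies in the inner iterations, which apply MINRES to a projection of the indefinite matrix $A^TA-\theta^2B^TB$, with $\theta$ the target or an approximate generalized singular value. The bound for its condition number in \cite[Theorem 3.1]{hj} is of order $\kappa^2/\gamma$ for a well placed target of moderate size. Some experiments in \cite{hj} take more than $10^5$ inner steps for about fifty outer steps, and incomplete factorizations are reported to help little. The cross products have been removed from the extraction, but they still govern the cost.

Joint bidiagonalization \cite{zha,alvarruiz,fang} and the CJ-FEAST GSVDsolver of Jia and Zhang \cite{jz} instead apply a polynomial in $(Z^TZ)^{-1}A^TA$ and solve a least squares problem with $Z$ at every step. An interior target calls for a degree of order $1/\gamma$, and each solve takes about $\kappa$ products. Up to logarithms, this gives $\kappa/\gamma$ products per starting vector, which is the best general bound for interior targets that we know of.

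More is known for extreme components. Allen-Zhu and Li \cite{allenzhu} obtain a bound proportional to $\kappa$ over the square root of the eigenvalue gap, and practical methods are given in \cite{zwaanhoch,shan}. In the quantum query model, Ahammad \cite{qpsvt} shows that $\kappa$ over the precision is, up to logarithms, the worst-case cost of estimating generalized singular values. For linear systems, Derezi\'nski, Epperly and Meyer \cite{dem} prove that the number of products must grow linearly with the condition number, even for symmetric indefinite matrices. Hence the JD bound cannot be improved by a solver that treats $A^TA-\theta^2B^TB$ as a single matrix with a given condition number.

These bounds multiply the global quantity $\kappa$ by a power of the local quantity $1/\gamma$. They do so even when the ill conditioned directions of $Z$ belong to generalized singular values far from the target. We prove that this is unnecessary. For $\gamma>0$ define
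\begin{equation}\label{defC}
\CC=\left\|X\diag\left\{\frac1{\max\{\gamma,\,d_i-d_\ell\}}\right\}\right\|,
\qquad\mbox{so that}\qquad
\max\left\{\frac{2\kappa}{\pi},\frac1\gamma\right\}\le\CC\le\frac\kappa\gamma .
\end{equation}
Suppose, for instance, that the columns of $X$ within a fixed distance of the desired ones form a matrix of modest norm. Then $\CC=\OO(\kappa+1/\gamma)$, and the two difficulties add. Our results are as follows.
\begin{enumerate}
\item[(i)] If $\gamma>0$, then $\X_\ell$ and its GSVD components can be computed with $\tO(\ell\CC)$ products, without knowledge of $\kappa$, $\gamma$ or $\CC$ (Theorem~\ref{thm:main}). If $\ell=1$, $d_1\le d_2/2$ and $\sigma_1,\sigma_2$ are nontrivial, then $\CC$ is at most six times the condition number of $(u_1,v_1)$ (Proposition~\ref{prop:cond}). In that case the cost is nearly linear in the sensitivity of the answer.
\item[(ii)] For every regular pair and every target, $\tO(1/\varepsilon)$ products give a component with backward error at most $\varepsilon$. Its distance from the target exceeds $d_1$ by at most its own first order error bound (Theorem~\ref{thm:gapfree}). The cost involves neither $\kappa$ nor any gap.
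\item[(iii)] In the worst case, every randomized algorithm needs $\Omega(\ell\CC)$ and $\Omega(1/\varepsilon)$ products for these two tasks, already when $B$ is a multiple of the identity (Theorem~\ref{thm:lower}). In these two measures the GSVD is therefore as hard as the SVD and, up to logarithms, no harder.
\end{enumerate}
The algorithms in (i) and (ii) succeed with probability at least $0.99$. They apply to all targets, but the gain concerns interior ones. For extreme targets the bound of \cite{allenzhu} can be smaller.

The new ingredient is Theorem~\ref{thm:solver}, which solves the shifted systems by a sweep through logarithmically many regularized systems. Each of these has two imaginary shifts, one along $Z^TZ$ and one along the identity, and the sweep trades one shift against the other. Scaled augmented matrices go back to Bj\"orck \cite{bjorck}. Imaginary shifts, also level dependent ones, are used for the Helmholtz equation \cite{erlangga,cools}, and geometric sequences of shifts occur in iterated Tikhonov regularization \cite{hanke}. To our knowledge, the coupling of the two shifts and its analysis are new. The outer iterations rely on known ideas: rational filtering \cite{polizzi} with Newman's approximation \cite{newman}, and a shift that approaches the spectrum geometrically \cite{garber}. Result (ii) is in the spirit of the condition-free backward error bounds for linear systems in \cite{dnr}.

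Section~\ref{sec:2} relates $\CC$ to conditioning and to the cost of the existing approaches. Section~\ref{sec:3} presents the solver. Results (i), (ii) and (iii) are proved in Sections~\ref{sec:4}, \ref{sec:5} and \ref{sec:6}, and Section~\ref{sec:7} concludes.

We write $\|\cdot\|$ for the 2-norm, $\ii$ for the imaginary unit, and $\sigma_j(W)$ for the $j$th largest singular value of a matrix $W$. A \emph{product} is the multiplication of one vector by $A$, $A^T$, $B$ or $B^T$. Constants in $\OO(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tO(\cdot)$ also hides a fixed power of the logarithm named in the relevant theorem. Arithmetic is exact, but all inner systems are solved approximately and their errors are accounted for.

\section{Preliminaries and properties of the cost parameter}\label{sec:2}

\subsection{Scaled matrix pairs}

For $\varphi\in(0,\pi/2)$ put $\alpha=\sin\varphi$, $\beta=\cos\varphi$ and $J=\diag\{I_m,-I_p\}$, and define
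\[
Z_\varphi=\begin{bmatrix}\beta A\\ \alpha B\end{bmatrix},\qquad
K_\varphi=Z_\varphi^TJZ_\varphi=\beta^2A^TA-\alpha^2B^TB,\qquad
M_\varphi=Z_\varphi^TZ_\varphi .
\]
The matrix $K_\varphi$ is a multiple of $A^TA-\theta^2B^TB$ with $\theta=\tan\varphi$. Let
\[
\nu_i=(\beta^2\alpha_i^2+\alpha^2\beta_i^2)^{1/2},\qquad
h_i=\frac{\beta^2\alpha_i^2-\alpha^2\beta_i^2}{\nu_i^2}\in[-1,1],\qquad
\chi_i=|\sin(\varphi_i-\varphi)|.
\]
With $X_\varphi=X\diag\{1/\nu_i\}$ and $H_\varphi=\diag\{h_i\}$, relation \eqref{gsvd} gives
\begin{equation}\label{scaled}
X_\varphi^TM_\varphi X_\varphi=I,\qquad X_\varphi^TK_\varphi X_\varphi=H_\varphi,\qquad \|X_\varphi^{-1}\|=\|Z_\varphi\|\le1 .
\end{equation}
For $y\ge0$ such that $K_\varphi+\ii yM_\varphi$ is nonsingular, define
\begin{equation}\label{defrho}
\varrho(\varphi,y)=\|Z_\varphi(K_\varphi+\ii yM_\varphi)^{-1}\|
=\|X_\varphi(H_\varphi+\ii yI)^{-1}\|
=\left\|X\diag\left\{\frac1{\nu_i|h_i+\ii y|}\right\}\right\|.
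\end{equation}
We shall often use that $\|X\diag\{t_i\}\|$ is a nondecreasing function of each $|t_i|$.

\begin{lemma}\label{lem:angles}
The sign of $h_i$ is that of $\varphi_i-\varphi$. With $s=\sin2\varphi$,
\begin{equation}\label{angles}
\chi_i\le\nu_i|h_i|\le\sqrt2\,\chi_i,\qquad \nu_i\ge\frac s2,\qquad
\frac12\min\{\chi_i,s\}\le s|h_i|\le\min\{3\chi_i,s\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nu_i^2h_i=\sin(\varphi_i-\varphi)\sin(\varphi_i+\varphi)$, and $\sin(\varphi_i+\varphi)=\beta\alpha_i+\alpha\beta_i$ lies in $[\nu_i,\sqrt2\nu_i]$. This gives the sign and the first relation. Moreover, $\nu_i\ge\min\{\alpha,\beta\}\ge s/2$ and $\nu_i\le\sin(\varphi_i+\varphi)\le s+\chi_i$. Inserting these bounds in the first relation and using $|h_i|\le1$ gives the last one.
\end{proof}

\subsection{Conditioning}

Let $\sigma_1$ be simple and nontrivial. Denote by $\dot u$ and $\dot v$ the derivatives at $t=0$ of its unit left vectors for the pair $(A+tE,B+tF)$. The condition number of $(u_1,v_1)$ is
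\[
\operatorname{cond}(u_1,v_1)=\max\left\{(\|\dot u\|^2+\|\dot v\|^2)^{1/2}:\ \left\|\stack EF\right\|\le1\right\}.
\]

\begin{proposition}\label{prop:cond}
Let $\ell=1$, $\gamma>0$ and $d_1\le d_2/2$, and let $\sigma_1$ and $\sigma_2$ be nontrivial. Then $\CC\le6\operatorname{cond}(u_1,v_1)$.
\end{proposition}

\begin{proof}
Take $\varphi=\varphi_1$ and put $k_j=\nu_j^2h_j=\alpha_j^2-\alpha^2$. Write the derivative of $x_1$ as $\dot x=\sum_j\xi_jx_j$. Differentiating $(\beta^2A^TA-\alpha^2B^TB)x_1=0$ and multiplying by $x_j^T$, $j\ge2$, gives
\[
k_j\xi_j=-x_j^T\left[\beta^2(E^TA+A^TE)-\alpha^2(F^TB+B^TF)\right]x_1 .
\]
Furthermore, $\dot u=(I-u_1u_1^T)(Ex_1+A\dot x)/\alpha$ and $\dot v=(I-v_1v_1^T)(Fx_1+B\dot x)/\beta$.

First let $E=\beta u_1q^T$ and $F=-\alpha v_1q^T$ with $\|q\|=1$. Then $k_j\xi_j=-\alpha\beta\,q^Tx_j$, and by \eqref{angles}
\[
\|\dot u\|^2+\|\dot v\|^2=\sum_{j\ge2}\frac{(q^Tx_j)^2}{\nu_j^2h_j^2}\ge\frac12\sum_{j\ge2}\frac{(q^Tx_j)^2}{\chi_j^2}.
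\]
Maximizing over $q$ yields
\begin{equation}\label{condtail}
\|[x_2/\chi_2,\dots,x_n/\chi_n]\|\le\sqrt2\operatorname{cond}(u_1,v_1).
\end{equation}

Next let $E=-\beta_2u_2q^T$ and $F=\alpha_2v_2q^T$ with $q=x_1/\|x_1\|$. Then $k_2\xi_2=\alpha_2\beta_2\|x_1\|$ and $\xi_j=0$ for $j>2$. Hence $\dot u=\alpha\beta_2\|x_1\|u_2/k_2$ and $\dot v=\beta\alpha_2\|x_1\|v_2/k_2$, which gives $\|x_1\|/\chi_2\le\sqrt2\operatorname{cond}(u_1,v_1)$.

Finally, $\chi_j\le d_j+d_1\le3(d_j-d_1)$ for $j\ge2$. Splitting off the first column in \eqref{defC}, we obtain $\CC^2\le9(2+2)\operatorname{cond}(u_1,v_1)^2$.
\end{proof}

\subsection{Comparison with the existing approaches}\label{subsec:example}

Let $N\ge4$, $\tau=1$ and $\ell=1$. Take $A=\diag\{a_i\}$ and $B=\diag\{b_i\}$ with $a_1=b_1=1/2$. Let the other points $(a_i,b_i)$ form a fine grid in
\[
\{(a,b)\in[0,1/2]^2:\ |a-b|\ge1/N\}
\]
that contains $(1/N,0)$ and $(1/2,1/2-1/N)$. The matrix $X$ is diagonal, with $\|x_i\|=(a_i^2+b_i^2)^{-1/2}$ and $\sin d_i=|a_i-b_i|\,\|x_i\|/\sqrt2$. Therefore $\CC\le\sqrt2N$, whereas $\kappa$ and $1/\gamma$ are both of order $N$.

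By Bernstein's inequality, a polynomial that equals $1$ at the origin and is bounded by $1/2$ for $\delta\le|t|\le1$ has degree $\Omega(1/\delta)$. As the grid is refined, the eigenvalues of the exact JD correction operator fill $\pm[N^{-2},1/4]$, so the MINRES bound requires $\Omega(N^2)$ steps. In a nested iteration, the outer and the inner polynomial each need degree $\Omega(N)$, which again gives $N^2$.

Scaling a single augmented matrix $\left[\begin{smallmatrix}\mu J&Z\\Z^T&0\end{smallmatrix}\right]$ does not reach the order $N$ either. This matrix splits into $3\times3$ blocks with determinant $\mu(a_i^2-b_i^2)$, whose principal minors of order two sum to $-(\mu^2+a_i^2+b_i^2)$. The two named grid points thus produce nonzero eigenvalues of modulus at most $3/(\mu N^2)$ and $12\mu/N$. For every $\mu>0$, one of these is at most $6N^{-3/2}$. This is why our solver uses many scalings in succession. It brings the cost for this pair down to $\tO(N)$.

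\subsection{Random starting vectors}

We need three standard facts.

\begin{lemma}\label{lem:random}
Let $0<\zeta<1/2$.
\begin{enumerate}
\item[(i)] Let $W$ be real with $n$ columns and $\|W\|\le1$, and let $0<\epsilon<1$. With probability at least $1-\zeta$, $\OO(\epsilon^{-1}\log(n/\zeta))$ Lanczos steps on $W^TW$ from a random start give a unit vector $x$ with $\|Wx\|^2\le\sigma_{\min}^2(W)+\epsilon^2$.
\item[(ii)] Let $W\in\mathbb{R}^{n\times n}$, let $\Omega\in\mathbb{R}^{n\times j}$ be standard Gaussian with $j\le n$, and let $\Gamma>0$. With probability at least $1-4n/\Gamma$, we have $\|\Omega\|_F\le\Gamma$ and $\sigma_j(W\Omega)\ge\sigma_j(W)/\Gamma$.
\item[(iii)] Let $W$ be complex with $N$ columns. Suppose that $W$ and $W^*$ can be applied to any $v$ with error at most $(\zeta/N)^{C}\|W\|\|v\|$, where $C$ is a large absolute constant. With probability at least $1-\zeta$, $\OO(\log(N/\zeta))$ power steps on $W^*W$ give a unit vector $g$ with $\|Wg\|\ge\frac34\|W\|$.
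\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the bound of Kuczy\'nski and Wo\'zniakowski \cite{kw} applied to $2I-W^TW$.

For (ii), let $V$ hold the $j$ leading right singular vectors of $W$. Then $\sigma_j(W\Omega)\ge\sigma_j(W)\sigma_j(V^T\Omega)$. The square Gaussian matrix $V^T\Omega$ satisfies $\sigma_j(V^T\Omega)<1/\Gamma$ with probability at most $2.35\sqrt j/\Gamma$ \cite{sst}. Markov's inequality handles $\|\Omega\|_F$.

For (iii), scale so that $\|W\|=1$. With probability $1-\zeta$, a random unit vector has a component of size $\Omega(\zeta/\sqrt N)$ along a leading right singular vector. After $k$ unnormalized exact steps, this component is unchanged, while the part belonging to singular values below $0.9$ has norm at most $0.81^k$. The inexact products add an error $\OO(k(\zeta/N)^C)$. For a suitable $k=\OO(\log(N/\zeta))$, both are below one hundredth of the leading component.
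\end{proof}

\section{A multilevel solver for the inner iterations}\label{sec:3}

In this section $\varphi$ and $y\ge0$ are fixed. We drop the subscript from $Z_\varphi$, $K_\varphi$, $M_\varphi$, $X_\varphi$ and $H_\varphi$, and write $\varrho=\varrho(\varphi,y)$. The system to be solved is
\begin{equation}\label{system}
(K+\ii yM)z=g,\qquad g\in\mathbb{C}^n,
\end{equation}
and it is assumed to be nonsingular. Put $D=H+\ii yI$. By \eqref{scaled} and \eqref{defrho},
\begin{equation}\label{Dbounds}
\|XD^{-1}\|=\varrho,\qquad\|D^{-1}\|\le\varrho,\qquad\|D\|\le1+y,\qquad\|X\|\le(1+y)\varrho .
\end{equation}

\subsection{Doubly shifted systems}

Let $\hat b>0$ and $0<\omega\le\min\{\hat b,1/2\}$, and put $c=\omega^2(1+\hat b^2)/\hat b$. Consider
\begin{equation}\label{augmented}
(T+\ii\omega I)\begin{bmatrix}z'\\z\end{bmatrix}=\frac\omega c\begin{bmatrix}0\\g\end{bmatrix},
\qquad T=\begin{bmatrix}-(\omega/\hat b)J&Z\\Z^T&0\end{bmatrix}.
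\end{equation}

\begin{lemma}\label{lem:cheap}
With $\OO(\omega^{-1}\log(1/\omega))$ products one can compute a vector that differs from $(K+\ii\hat bM+\ii cI)^{-1}g$ by at most $\omega^2\|g\|/\hat b$.
\end{lemma}

\begin{proof}
Since $(J-\ii\hat bI)(J+\ii\hat bI)=(1+\hat b^2)I$, the first block row of \eqref{augmented} gives $z'=(\omega/c)(J+\ii\hat bI)Zz$. The second row then reads $(K+\ii\hat bM+\ii cI)z=g$.

The matrix $T$ is real symmetric with $\|T\|\le2$. So $(T+\ii\omega I)(T-\ii\omega I)=T^2+\omega^2I$ has its spectrum in $[\omega^2,5]$. The Chebyshev iteration for this matrix, followed by a multiplication with $T-\ii\omega I$, solves \eqref{augmented} with relative residual $\omega^4$ at the stated cost. As $\|(T+\ii\omega I)^{-1}\|\le1/\omega$ and $c\ge\omega^2\hat b$, the error in $z$ is at most $\omega^4\|g\|/c\le\omega^2\|g\|/\hat b$.
\end{proof}

For $\hat b\le1$, the cost thus depends essentially only on the product $\hat bc$ of the two shifts. The next lemma shows that the same product controls the error caused by the shift $\ii cI$, relative to the size of the singly shifted inverse. In the coordinates given by $X$, this shift becomes $\ii cX^TX$, which need not commute with $D$.

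\begin{lemma}\label{lem:damping}
Let $b,c>0$, $D_b=D+\ii bI$ and $\Phi=DD_b^{-1}$. Then $\|\Phi\|\le1$, the matrix $D_b+\ii cX^TX$ is nonsingular, and for every vector $f$
\begin{equation}\label{damping}
\left\|(D_b+\ii cX^TX)^{-1}f-D_b^{-1}f\right\|\le c\varrho^2\|\Phi f\| .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $y\ge0$. Let $W=(\ii c)^{-1}I+XD_b^{-1}X^T$. The matrix $X$ is real, and the diagonal entries of $D_b^{-1}$ have negative imaginary parts. Hence $\operatorname{Im}(v^*Wv)\le-\|v\|^2/c$ for all $v$, so that $W$ is nonsingular and $\|W^{-1}\|\le c$. By the Woodbury formula,
\[
(D_b+\ii cX^TX)^{-1}=D_b^{-1}-(XD_b^{-1})^TW^{-1}(XD_b^{-1}).
\]
Now \eqref{damping} follows from $XD_b^{-1}=(XD^{-1})\Phi$ and \eqref{Dbounds}.
\end{proof}

The factor $\Phi$ in \eqref{damping} is essential. It is small on the components with $|h_i+\ii y|\ll b$. These may dominate the solution of \eqref{system}, yet they contribute little to the error.

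\subsection{The sweep and its convergence}

Algorithm~\ref{alg:1} doubles the shift $b_j$ from one level to the next and keeps $\omega$, and hence the cost per level, fixed. The shift $\ii b_jM$ is compensated on the right-hand side by means of the previous iterate. The shift $\ii c_jI$ is not compensated.

\begin{algorithm}[htbp]
\caption{One sweep for \eqref{system} with parameter $R\ge2$.}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $L=\lceil\log_2(4R)\rceil$, $\omega=1/(11R\sqrt{L+1})$ and $z_{L+1}=0$.
\FOR{$j=L,L-1,\dots,0$}
\STATE Set $b_j=2^{-j}(1+y)$, $\hat b_j=y+b_j$ and $c_j=\omega^2(1+\hat b_j^2)/\hat b_j$.
\STATE Compute by Lemma~\ref{lem:cheap} an approximate solution $z_j$ of
\[
(K+\ii\hat b_jM+\ii c_jI)z=g+\ii b_jMz_{j+1}=:g_j .
\]
\ENDFOR
\STATE Return $z_0$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:cheap} applies because $\hat b_j\ge2^{-L}>1/(8R)>\omega$.

\begin{theorem}\label{thm:solver}
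A sweep uses $\OO(R\log^{5/2}R)$ products and stores $\OO(1)$ vectors. If $R\ge\max\{2,(1+y)\varrho\}$, then
\begin{equation}\label{contraction}
\|X^T(g-(K+\ii yM)z_0)\|\le\tfrac12\|X^Tg\| .
\end{equation}
In that case, for $0<\delta<1$, iterative refinement with $\lceil\log_2(R/\delta)\rceil$ sweeps gives a vector $z$ with $\|g-(K+\ii yM)z\|\le\delta\|g\|$.
\end{theorem}

\begin{proof}
The cost is that of $L+1$ applications of Lemma~\ref{lem:cheap}. To prove \eqref{contraction}, put
\[
f=X^Tg,\quad \xi=D^{-1}f,\quad \xi_j=X^{-1}z_j,\quad e_j=\xi-\xi_j,\quad f_j=X^Tg_j=f+\ii b_j\xi_{j+1}.
\]
We must show that $\|De_0\|\le\|f\|/2$. Let $\eta=4\omega^2R^2$. Since $1+\hat b_j\le2(1+y)$,
\begin{equation}\label{eta}
b_jc_j\varrho^2\le\omega^2(1+\hat b_j^2)\varrho^2\le\eta,\qquad 7\eta(L+1)=\frac{28}{121}<\frac14 .
\end{equation}

We measure the error in a different norm at each level. With $D_j=D+\ii b_jI$ and $\Phi_j=DD_j^{-1}$, define
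\[
\|v\|_{(j)}=b_j\|\Phi_jv\|\quad(0\le j\le L),\qquad \|v\|_{(-1)}=\|Dv\|,
\]
and put $b_{-1}=2b_0$. From $b_j\|D_j^{-1}\|\le1$, $\|\Phi_j\|\le1$ and $\|D\|\le b_0$ we get
\begin{equation}\label{levelnorm}
\|v\|_{(j)}\le\min\{\|Dv\|,\ b_j\|v\|\},\qquad-1\le j\le L .
\end{equation}
Let $a_j=\|e_j\|_{(j-1)}$. We show by downward induction that
\begin{equation}\label{induction}
a_j\le\left(\tfrac14+7\eta(L+1-j)\right)\|f\|\le\tfrac12\|f\|,\qquad j=L+1,\dots,0 .
\end{equation}
The case $j=0$ is the desired inequality. For $j=L+1$ we have $a_{L+1}\le b_L\|\xi\|\le2^{-L}R\|f\|\le\|f\|/4$.

Assume \eqref{induction} for $j+1$. Since $\|\xi\|_{(j)}\le\|D\xi\|=\|f\|$,
\begin{equation}\label{Phif}
\|\Phi_jf_j\|\le\|f\|+\|\xi_{j+1}\|_{(j)}\le2\|f\|+a_{j+1}\le\tfrac52\|f\| .
\end{equation}
Also $\|\Phi_j^{-1}\|\le1+b_j\varrho\le1+R$, so that $\|g_j\|\le\|f_j\|\le4R\|f\|$.

The exact solution of the system at level $j$ has the coordinates $(D_j+\ii c_jX^TX)^{-1}f_j$. By Lemma~\ref{lem:cheap} and $\|X^{-1}\|\le1$, the vector $\xi_j$ differs from them by at most $4R\omega^2\|f\|/b_j\le\eta\|f\|/b_j$. Combining this with \eqref{damping}, \eqref{eta} and \eqref{Phif} gives
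\[
\xi_j=D_j^{-1}f_j-p_j,\qquad\|p_j\|\le\frac{7\eta}{2b_j}\|f\| .
\]
Because $D_j\xi-f_j=\ii b_je_{j+1}$, it follows that
\[
e_j=\ii b_jD_j^{-1}e_{j+1}+p_j .
\]
Apply the first bound in \eqref{levelnorm} to the first term and the second bound to $p_j$. As $b_{j-1}=2b_j$, this yields
\[
a_j\le b_j\|DD_j^{-1}e_{j+1}\|+b_{j-1}\|p_j\|\le a_{j+1}+7\eta\|f\| .
\]
This proves \eqref{induction} and hence \eqref{contraction}.

After $k$ sweeps, the residual $r$ satisfies $\|r\|\le\|X^Tr\|\le2^{-k}\|X^Tg\|\le2^{-k}R\|g\|$ by \eqref{scaled} and \eqref{Dbounds}.
\end{proof}

For $y=0$, the cost is governed by $\|ZK^{-1}\|$, while the MINRES bound is governed by $\|K^{-1}\|$. We have $\|K^{-1}\|\le\|X\|\varrho\le\varrho^2$, and the pair in Section~\ref{subsec:example}, with its first coordinate removed, attains this order. The lower bound of \cite{dem} is not contradicted, since the sweep uses $A$ and $B$ separately.

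\subsection{Correction equations and definite pencils}\label{subsec:pencils}

We return to the notation of Section~\ref{sec:2}. The solution of the correction equation of \cite[Section 2.2]{hj} with the fixed target $\tau$ is a linear combination of the solutions of two systems with $A^TA-\tau^2B^TB$. These are of the form \eqref{system} with $y=0$.

The limiting correction equation studied in \cite[Theorem 3.1]{hj} has a simple nontrivial $\sigma_1$ as its shift and $x_1$ projected out. Let the columns of $Q$ be an orthonormal basis of $\operatorname{span}\{x_2,\dots,x_n\}$. That equation is equivalent to \eqref{system} for the pair $(AQ,BQ)$ with $\varphi=\varphi_1$ and $y=0$. By \eqref{angles} and \eqref{condtail}, whose proof does not use the assumptions on $\tau$ and $\sigma_2$, the corresponding $\varrho$ is at most $\sqrt2\operatorname{cond}(u_1,v_1)$.

The factors $A$ and $B$ themselves are not needed. In the Chebyshev iteration for \eqref{augmented}, every upper block has the form $\stack{\beta Aq_1}{\alpha Bq_2}$. If $q_1$ and $q_2$ are stored in its place, only multiplications by $A^TA$ and $B^TB$ occur. The same is true of the remaining steps in Section~\ref{sec:4}. Theorems~\ref{thm:solver} and \ref{thm:main} therefore hold for any pencil of two positive semidefinite matrices whose sum is positive definite with norm at most one, given only multiplications by these two matrices.

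\section{Computing the $\ell$ components closest to the target}\label{sec:4}

We apply an approximate spectral projector for a window around $\varphi_\tau$ and find the radius of the window by bisection. During the search, an end of the window may fall on a generalized singular value. The poles of the filter must therefore stay away from the real axis.

\subsection{A rational filter}

The following construction is a variant of Newman's \cite{newman}.

\begin{lemma}\label{lem:newman}
Let $0<h_0\le1/2$ and let $k\ge2$ be even. There is an odd function
\[
S(h)=\sum_l\mu_l\operatorname{Re}\frac1{h+\ii y_l},\qquad \mu_l>0,\quad\sum_l\mu_l\le5k^2,\quad\frac{h_0}{2k}\le y_l\le2k,
\]
with $\OO(k\log(1/h_0))$ terms, such that $0\le S\le1$ on $[0,1]$ and $S\ge1-2\cdot3^{-k}$ on $[h_0,1]$.
\end{lemma}

\begin{proof}
Let $t_j=2^jh_0$, where $j\ge0$ runs over the indices with $t_j\le1$. Put
\[
P(h)=\prod_j(t_j+h)^k,\qquad S(h)=\frac{P(h)-P(-h)}{P(h)+P(-h)} .
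\]
For $h\ge0$ the ratio $P(-h)/P(h)$ lies in $[0,1]$. For $h\in[h_0,1]$ it is at most $3^{-k}$, since $t_j\le h\le2t_j$ for some $j$. This gives the bounds on $S$.

The degree $N$ of $P$ is even. We have $S(\ii y)=\ii\tan\psi(y)$, where $\psi(y)=k\sum_j\arctan(y/t_j)$ increases from $-N\pi/2$ to $N\pi/2$. So the denominator of $S$ has exactly the $N$ simple zeros $\pm\ii y_l$ at which $\cos\psi$ vanishes, and the residues are $1/\psi'(y_l)>0$. As $S(\infty)=0$, the expansion follows with $\mu_l=2/\psi'(y_l)$.

The inequalities $\pi/2\le\psi(y_l)\le2ky_l/h_0$ and $\pi/2\le N\pi/2-\psi(y_l)\le2k/y_l$ locate the poles. Finally, $\sum_l\mu_l/(1+y_l^2)=S(1)\le1$ bounds the sum of the weights.
\end{proof}

Fix a tolerance $0<\varepsilon<1$, a number $R\ge4$ and a resolution $w\in[1/(32R),1/8]$. With a sufficiently large absolute constant $C_0$, set
\[
\Gamma=C_0nR^2,\qquad\delta=\frac{\varepsilon}{16R^2\Gamma^2},
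\]
and let $k$ be the least even integer with $2\cdot3^{-k}\le\delta$. For $w<\varphi<\pi/2-w$ we have $\sin2\varphi\ge4w/\pi$. For such $\varphi$, apply Lemma~\ref{lem:newman} with $h_0=w/(\pi\sin2\varphi)$ and define
\begin{equation}\label{signop}
\mathcal{S}_\varphi=\sum_l\mu_l\operatorname{Re}\,(K_\varphi+\ii y_lM_\varphi)^{-1}M_\varphi=X\diag\{S(h_i)\}X^{-1}.
\end{equation}
Set $\mathcal{S}_\varphi=I$ for $\varphi\le w$ and $\mathcal{S}_\varphi=-I$ for $\varphi\ge\pi/2-w$.

If $|\varphi_i-\varphi|>w$, the eigenvalue of $\mathcal{S}_\varphi$ at $x_i$ is within $\delta$ of $\operatorname{sign}(\varphi_i-\varphi)$. This is clear in the last two cases. In the first case, $\chi_i\ge2w/\pi$ and \eqref{angles} give $|h_i|\ge h_0$. Hence, for $t\ge0$, the window filter
\[
\FF_t=\tfrac12(\mathcal{S}_{\varphi_\tau-t}-\mathcal{S}_{\varphi_\tau+t})=X\diag\{\lambda_i\}X^{-1}
\]
satisfies
\begin{equation}\label{window}
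|\lambda_i-1|\le\delta\ \mbox{ if }d_i<t-w,\qquad|\lambda_i|\le\delta\ \mbox{ if }d_i>t+w .
\end{equation}

To apply $\FF_t$ to a vector, we solve each system in \eqref{signop} by Theorem~\ref{thm:solver}, with the parameter $2560k^2R$ and the tolerance $\delta/(C_0k^3R^4)$. We then compute the residuals. If one of them exceeds the tolerance, we raise a \emph{flag}.

\begin{lemma}\label{lem:filter}
{\rm(i)} If $\kappa\le R$ and no flag is raised, the computed $\FF_tv$ has error at most $\delta\|v\|$.

{\rm(ii)} If $R\ge\CC$, $w\ge\gamma/32$ and $0\le t\le d_{\ell+1}$, no flag is raised.
\end{lemma}

\begin{proof}
By \eqref{angles} and the choice of $h_0$,
\begin{equation}\label{poles}
\nu_i\ge\frac{2w}\pi,\qquad\nu_iy_l\ge\frac w{4\pi k},\qquad
\nu_i|h_i+\ii y_l|\ge\frac{\max\{w,|\varphi_i-\varphi|\}}{4\pi k}.
\end{equation}
Thus $\|(K_\varphi+\ii y_lM_\varphi)^{-1}\|\le\kappa^2/\min_i(\nu_i^2y_l)=\OO(kR^4)$. Together with $\|M_\varphi\|\le1$ and $\sum_l\mu_l\le5k^2$, this proves (i).

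For (ii), let $\varphi=\varphi_\tau\pm t$, so that $|\varphi_i-\varphi|\ge d_i-t\ge d_i-d_\ell-\gamma$. Distinguishing whether or not $d_i-d_\ell\ge2\gamma$, we find
\[
\max\{w,|\varphi_i-\varphi|\}\ge\tfrac1{64}\max\{\gamma,d_i-d_\ell\}.
\]
By \eqref{defrho} and \eqref{poles}, $(1+y_l)\varrho(\varphi,y_l)\le3k\cdot4\pi k\cdot64\,\CC\le2560k^2R$. So Theorem~\ref{thm:solver} guarantees the tolerance.
\end{proof}

\subsection{The algorithm and its complexity}

The test $\textsc{Count}(t,j)$ draws a fresh Gaussian $\Omega\in\mathbb{R}^{n\times j}$ and computes $Y\approx\FF_t\Omega$. It answers \emph{flag} if a flag is raised. Otherwise it answers \emph{yes} if $\sigma_j(Y)\ge1/(4R\Gamma)$, and \emph{no} if not.

\begin{algorithm}[htbp]
\caption{The $\ell$ GSVD components closest to $\tau$, with tolerance $\varepsilon$.}\label{alg:2}
\begin{algorithmic}[1]
\FOR{$R=4,8,16,\dots$}
\STATE Compute $x$ by Lemma~\ref{lem:random}(i) with $W=Z$, $\epsilon=1/R$ and $\zeta=1/(C_0R^2)$. If $\|Zx\|<2/R$, go to the next $R$.
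\FOR{$w=1/8,1/16,\dots,1/(32R)$}
\STATE Set $t_-=0$ and $t_+=\pi/2$. While $t_+-t_->w$, call $\textsc{Count}(t,\ell)$ at the midpoint $t$; set $t_-=t$ if the answer is \emph{no}, and $t_+=t$ otherwise.
\STATE Unless $\textsc{Count}(t_++3w,\ell)$ is \emph{yes} and $\textsc{Count}(t_++9w,\ell+1)$ is \emph{no}, go to the next $w$.
\STATE Compute $Y\approx\FF_{t_++6w}\Omega$ for a fresh Gaussian $\Omega\in\mathbb{R}^{n\times\ell}$. If no flag is raised, return $\widetilde\X=\operatorname{range}(Y)$ and the Ritz pairs $(\tilde\alpha_i^2,\tilde x_i)$ of $(A^TA,Z^TZ)$ on $\widetilde\X$, with $\|Z\tilde x_i\|=1$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The Ritz pairs in step 6 can be obtained by the cross-product free extraction of \cite[Section 2.1]{hj} with $2\ell$ products. We put $\tilde\beta_i^2=1-\tilde\alpha_i^2$.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be regular with $\|Z\|\le1$, and let $\tau\in[0,\infty]$, $1\le\ell<n$ and $0<\varepsilon<1$. Assume that $\gamma>0$. With probability at least $0.99$, Algorithm~\ref{alg:2} stops after
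\[
\ell\,\CC\,\log^{\OO(1)}(10n\CC/\varepsilon)
\]
products and returns an $\ell$-dimensional subspace with $\|\sin\Theta(\widetilde\X,\X_\ell)\|\le\varepsilon$, whose suitably ordered Ritz pairs satisfy
\[
|\tilde\alpha_i^2-\alpha_i^2|\le\varepsilon,\qquad\|(\tilde\beta_i^2A^TA-\tilde\alpha_i^2B^TB)\tilde x_i\|\le\varepsilon,\qquad i=1,\dots,\ell .
\]
\end{theorem}

\begin{proof}
Let $\Pi=X\diag\{I_\ell,0\}X^{-1}$. We apply Lemma~\ref{lem:random}(ii) with $W=\FF_t$ in each call of \textsc{Count}, and with $W=\Pi$ in step 6. For each $R$ there are $\OO(\log^2R)$ random draws, and each fails with conditional probability at most $4/(C_0R^2)$. For $C_0$ large, the total over all $R$ is at most $0.01$. Assume from now on that no draw fails. Then step 2 is passed only if $\kappa\le R$, and it is passed whenever $R\ge2\kappa$.

\emph{The counting test.} Suppose that no flag is raised, so that $\|Y-\FF_t\Omega\|\le\delta\Gamma$. Recall that $\|X\|\|X^{-1}\|\le R$. If $d_j<t-w$, then \eqref{window} gives $\sigma_j(\FF_t)\ge1/(2R)$, and $\sigma_j(Y)\ge1/(2R\Gamma)-\delta\Gamma\ge1/(4R\Gamma)$. If $d_j>t+w$, then $\sigma_j(\FF_t)\le R\delta$, and $\sigma_j(Y)\le2R\delta\Gamma<1/(4R\Gamma)$. Consequently,
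\begin{equation}\label{count}
\mbox{\emph{yes} implies }d_j\le t+w,\qquad\mbox{\emph{no} implies }d_j\ge t-w .
\end{equation}

\emph{Every output is correct.} If step 5 is passed, \eqref{count} gives $d_\ell\le t_++4w$ and $d_{\ell+1}\ge t_++8w$. By \eqref{window}, $\|\FF_{t_++6w}-\Pi\|\le R\delta$. Since $\sigma_\ell(\Pi)\ge1$, a returned $Y$ satisfies
\[
\|Y-\Pi\Omega\|\le2R\delta\Gamma=\frac\varepsilon{8R\Gamma},\qquad\sigma_\ell(\Pi\Omega)\ge\frac1\Gamma .
\]
So $Y$ has rank $\ell$, and $\|\sin\Theta(\widetilde\X,\X_\ell)\|\le\varepsilon/(8R)$. Multiplying by $X^{-1}$ shows in the same way that the orthogonal projectors $\widetilde P$ and $P_0$ onto $X^{-1}\widetilde\X$ and $X^{-1}\X_\ell$ satisfy $\|\widetilde P-P_0\|\le\varepsilon/8$.

In these coordinates, the extraction is the Rayleigh--Ritz procedure for $\Lambda=\diag\{\alpha_i^2\}$, which commutes with $P_0$. Therefore $\|\widetilde P\Lambda\widetilde P-P_0\Lambda P_0\|$ and $\|(I-\widetilde P)\Lambda\widetilde P\|$ are at most $\varepsilon/4$. The first bound and Weyl's inequality give the claim on $\tilde\alpha_i^2$. The second gives the residual bound, because
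\[
(\tilde\beta_i^2A^TA-\tilde\alpha_i^2B^TB)\tilde x_i=X^{-T}(\Lambda-\tilde\alpha_i^2I)X^{-1}\tilde x_i .
\]

\emph{Termination.} Consider the first $R\ge\pi\CC$. By \eqref{defC}, we have $R\le2\pi\CC$, $R\ge2\kappa$ and $R\ge1/\gamma$. So step 2 is passed, and the inner loop contains a $w\in[\gamma/32,\gamma/16]$. For this $w$, a flag implies $t>d_{\ell+1}$ by Lemma~\ref{lem:filter}(ii). With \eqref{count}, this shows that the bisection maintains $t_-\le d_\ell+w$ and $t_+\ge d_\ell-w$. It thus ends with
\[
d_\ell-w\le t_+\le d_\ell+2w .
\]
As $d_{\ell+1}\ge d_\ell+16w$, no flag is raised in steps 5 and 6, and \eqref{count} forces the two answers required in step 5. Hence the algorithm stops here at the latest.

\emph{Cost.} For each $R$ there are $\OO(\ell\log^2R)$ applications of a window filter to a vector. Each consists of $\OO(k\log R)$ solves, and each solve takes $\OO(k^2R\log^{5/2}(kR)\log(kR/\delta))$ products. Since $k=\OO(\log(nR/\varepsilon))$, the total, step 2 included, is $\OO(\ell R\log^{10}(nR/\varepsilon))$. Summing over the powers of two up to $2\pi\CC$ completes the proof.
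\end{proof}

\section{A bound that is free of gaps and condition numbers}\label{sec:5}

For $\tilde\varphi\in[0,\pi/2]$ and a real $\tilde x\ne0$, define the backward error $\operatorname{berr}(\tilde\varphi,\tilde x)$ as the least $\left\|\stack EF\right\|$ such that
\begin{equation}\label{berr}
\left[\cos^2\tilde\varphi\,(A+E)^T(A+E)-\sin^2\tilde\varphi\,(B+F)^T(B+F)\right]\tilde x=0 .
\end{equation}
The first order change of a simple nontrivial $\varphi_i$ under a perturbation is $\beta_iu_i^TEx_i-\alpha_iv_i^TFx_i$. A backward error $\varepsilon$ therefore corresponds to the first order error bound $\varepsilon\|\tilde x\|$ for the angle, provided that $\|Z\tilde x\|=1$.

\begin{theorem}\label{thm:gapfree}
Let $(A,B)$ be regular with $\|Z\|\le1$, and let $\tau\in[0,\infty]$ and $0<\varepsilon<1$. There is an algorithm that, with probability at least $0.99$, uses $\varepsilon^{-1}\log^{\OO(1)}(10(m+p)/\varepsilon)$ products and returns $\tilde\varphi$ and $\tilde x$ with $\|Z\tilde x\|=1$ and
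\begin{equation}\label{gapfree}
\operatorname{berr}(\tilde\varphi,\tilde x)\le\varepsilon,\qquad|\tilde\varphi-\varphi_\tau|\le d_1+\varepsilon\|\tilde x\| .
\end{equation}
\end{theorem}

The theorem does not assert that $\tilde x$ is close to $x_1$. The idea of the proof is to move the shift toward the spectrum for as long as $\varrho=\OO(1/\varepsilon)$. The solver is fast throughout this region. When the shift reaches its boundary, the power method finds a vector with a small residual.

\subsection{From small residuals to small backward errors}

Put $\varepsilon_0=\varepsilon/100$. We call $x\ne0$ a \emph{witness at} $\varphi\in(0,\pi/2)$ in either of the following cases:
\begin{align}
&x\in\mathbb{C}^n\ \mbox{ and }\ \|(K_\varphi+\ii yM_\varphi)x\|\le\varepsilon_0\|Z_\varphi x\|\ \mbox{ for a given }y\ge0,\label{wit1}\\
&x\in\mathbb{R}^n\ \mbox{ and }\ \|Z_\varphi x\|\le2\varepsilon_0\|x\| .\label{wit2}
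\end{align}

\begin{lemma}\label{lem:witness}
From a witness at $\varphi$, one obtains with $\OO(1)$ products an angle $\tilde\varphi$ and a real $\tilde x$ such that $\|Z\tilde x\|=1$, $\operatorname{berr}(\tilde\varphi,\tilde x)\le51\varepsilon_0$ and $|\tilde\varphi-\varphi|\le51\varepsilon_0\|\tilde x\|$.
\end{lemma}

\begin{proof}
Exchanging $A$ and $B$ and conjugating $x$ if necessary, we may assume that $\theta=\tan\varphi\le1$. Put $\varepsilon_1=\sqrt2\varepsilon_0\ge\varepsilon_0/\beta$.

Suppose first that \eqref{wit1} holds. The imaginary part of $x^*(K_\varphi+\ii yM_\varphi)x$ gives $y\|Z_\varphi x\|\le\varepsilon_0\|x\|$. Let $a=\frac{1+\ii y}{1-\ii y}Ax$. Using the last bound and dividing \eqref{wit1} by $|1-\ii y|\beta^2$, we obtain
\[
\|a-Ax\|\le2\varepsilon_1\|x\|,\qquad\|A^Ta-\theta^2B^TBx\|\le\varepsilon_1\left\|\stack{a}{\theta Bx}\right\| .
\]
For any complex vector $v$ we have $2\|\operatorname{Re}(e^{\ii\psi}v)\|^2=\|v\|^2+\operatorname{Re}(e^{2\ii\psi}v^Tv)$. So $\|\operatorname{Re}(e^{\ii\psi}v)\|<\|v\|/2$ for at most one $\psi\in\{0,\pi/3,2\pi/3\}$. Choose a $\psi$ that is exceptional neither for $x$ nor for $\stack{a}{\theta Bx}$. Multiply $x$ and $a$ by $e^{\ii\psi}$, take real parts, and rescale so that $\|x\|=1$. With $n_A=\|a\|$ and $n_B=\theta\|Bx\|$, the resulting real vectors satisfy $n_A+n_B>0$ and
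\begin{equation}\label{realwit}
\|a-Ax\|\le4\varepsilon_1,\qquad\|A^Ta-\theta^2B^TBx\|\le2\varepsilon_1(n_A+n_B).
\end{equation}
The identity $n_A^2-n_B^2=a^T(a-Ax)+x^T(A^Ta-\theta^2B^TBx)$ now gives $|n_A-n_B|\le6\varepsilon_1$. We put $\tilde x=x/\|Zx\|$ and consider two cases.

Case (i): $n_B\le12\varepsilon_1$. Then $\|Ax\|\le22\varepsilon_1$. A normalized witness of type \eqref{wit2} also satisfies these two inequalities and is treated in the same way. Take $\tilde\varphi=0$, $E=-Axx^T$ and $F=0$. Then \eqref{berr} holds, and $\varphi\|Zx\|\le\|Ax\|+n_B\le34\varepsilon_1$.

Case (ii): $n_B>12\varepsilon_1$. Then $n_B\le2n_A$. Put
\[
\tilde\theta=\frac{n_B}{n_A}\theta,\qquad\tilde a=\frac{n_B^2}{n_A^2}a,\qquad e=\tilde a-Ax,\qquad r=\tilde\theta^2B^TBx-A^T\tilde a .
\]
We have $\|\tilde a-a\|=|n_B^2-n_A^2|/n_A\le18\varepsilon_1$. By \eqref{realwit}, $\|e\|\le22\varepsilon_1$ and $\|r\|\le6\varepsilon_1\|\tilde a\|$. Since $\|\tilde a\|=\tilde\theta\|Bx\|$, we also have $\tilde a^Te=x^Tr$. Hence
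\[
E=ex^T+\frac{\tilde ar^T(I-xx^T)}{\|\tilde a\|^2}
\]
satisfies $(A+E)x=\tilde a$, $E^T\tilde a=r$ and $\|E\|\le28\varepsilon_1$. So \eqref{berr} holds with $\tilde\varphi=\arctan\tilde\theta$ and $F=0$. Finally, $\|Ax\|\le n_B+10\varepsilon_1\le2\|Bx\|$, and therefore
\[
|\tilde\varphi-\varphi|\le|\tilde\theta-\theta|\le\frac{12\varepsilon_1}{\|Bx\|}\le\frac{36\varepsilon_1}{\|Zx\|}.
\]

In both cases the claims follow from $\|\tilde x\|=1/\|Zx\|$ and $36\varepsilon_1\le51\varepsilon_0$.
\end{proof}

\subsection{Moving the shift}

\begin{proof}[Proof of Theorem~\ref{thm:gapfree}]
All solves use Theorem~\ref{thm:solver} with $R=12/\varepsilon_0$, which is valid when $y\le1$ and $\varrho(\varphi,y)\le6/\varepsilon_0$. At such a point we can apply $W=Z_\varphi(K_\varphi+\ii yM_\varphi)^{-1}$, and by conjugation also $W^*$. If $y=0$, we can also apply $Z_\varphi K_\varphi^{-1}Z_\varphi^T$, whose norm is $1/\min_i|h_i|$. By \eqref{Dbounds}, a solver tolerance $\delta$ gives in each case an error of at most $R\delta$ relative to the norms of the operator and the vector. So Lemma~\ref{lem:random}(iii) applies to these operators at the cost of $\tO(1/\varepsilon)$ products. We shall call Lemma~\ref{lem:random} only $\OO(\log(1/\varepsilon_0))$ times. We choose $\zeta$ so that all calls succeed with probability at least $0.99$, and assume that they do.

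A \emph{probe} at $(\varphi,y)$ finds a unit $g$ with $\|Wg\|\ge\frac34\varrho(\varphi,y)$, solves $(K_\varphi+\ii yM_\varphi)x=g$ with tolerance $1/10$, and checks \eqref{wit1}. The left-hand side of \eqref{wit1} is at most $1.1$, and $\|Z_\varphi x\|\ge0.65\varrho(\varphi,y)$. So a probe either finds a witness or shows that
\begin{equation}\label{safe}
\varrho(\varphi,y)\le2/\varepsilon_0 .
\end{equation}
Let $\varphi^0$ be the point of $[\varepsilon_0/8,\pi/2-\varepsilon_0/8]$ nearest to $\varphi_\tau$.

\emph{Descent to the real axis.} Apply Lemma~\ref{lem:random}(i) to $Z_{\varphi^0}$ with $\epsilon=\varepsilon_0$. Either the result satisfies \eqref{wit2}, or $\sigma_{\min}(Z_{\varphi^0})\ge\varepsilon_0$ and hence $\varrho(\varphi^0,1)\le1/\varepsilon_0$. In the latter case, probe at $y=1,\frac12,\frac14,\dots$ until a witness is found or some $y\le\varepsilon_0/4$ has been probed. Each probe is valid, because $\varrho(\varphi^0,y/2)\le2\varrho(\varphi^0,y)$.

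If no witness is found, \eqref{safe} and \eqref{Dbounds} give $|h_i+\ii y|\ge\varepsilon_0/2\ge2y$ for the last $y$. Then $|h_i|\ge|h_i+\ii y|/2$, so $\varrho(\varphi^0,0)\le4/\varepsilon_0$, and we probe at $y=0$. At this stage we have either a witness at $\varphi^0$ or the bound \eqref{safe} at $(\varphi^0,0)$.

\emph{Marching along the real axis.} In the second case we march from $\varphi^0$ once to the left and once to the right. Suppose that \eqref{safe} holds at the current point $(\varphi,0)$. By \eqref{defrho}, \eqref{angles} and $\|x_i\|\ge1$,
\begin{equation}\label{away}
|\varphi_i-\varphi|\ge\varepsilon_0/3\qquad\mbox{for all }i .
\end{equation}
Let $\Delta$ be the distance from $\varphi$ to the set $\{0,\pi/2,\varphi_1,\dots,\varphi_n\}$. By \eqref{angles},
\[
\Delta/\pi\le\sin2\varphi\,\min_i|h_i|\le3\Delta .
\]
The power method estimates the middle quantity within a factor of two. We take one twelfth of the estimate as the step length, which then lies in $[\Delta/(24\pi),\Delta/2]$. At the new point $\varphi'$, every $\chi_i$ is at least half of its former value. Hence $\varrho(\varphi',0)\le2\sqrt2\varrho(\varphi,0)\le6/\varepsilon_0$, and we probe at $(\varphi',0)$. The march stops if a witness is found, or if $\varphi'$ is within $\varepsilon_0/8$ of the end of $[0,\pi/2]$ that lies ahead.

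All visited points lie between two consecutive points of the above set, and $\Delta\ge\varepsilon_0/8$ whenever a step is taken. Before the midpoint of this interval, the distance to the end behind grows by a factor of at least $1+1/(24\pi)$ per step. After it, the distance to the end ahead is multiplied by at most $1-1/(24\pi)$. So a march has $\OO(\log(1/\varepsilon_0))$ steps.

If a march stops without a witness, \eqref{away} at its last point shows that there is no $\varphi_i$ on that side of $\varphi^0$. The march toward $\varphi_1$ must therefore find a witness before it reaches $\varphi_1$.

Among the witnesses found, choose one whose angle $\varphi$ is nearest to $\varphi^0$. Then $|\varphi-\varphi^0|\le|\varphi_1-\varphi^0|$, and so $|\varphi-\varphi_\tau|\le d_1+\varepsilon_0/4$. Lemma~\ref{lem:witness} and $\|\tilde x\|\ge1$ give \eqref{gapfree}.
\end{proof}

\section{Lower bounds}\label{sec:6}

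An algorithm may now choose its products adaptively and at random, and may do any other computation for free. The proof uses the hidden Gaussian matrix technique of Braverman et al.\ \cite{bhsw}. The estimate for the null space is that of Wu et al.\ \cite[Lemma 5.2]{wu}, which builds on \cite{zhang}; we adapt it to products with a matrix and its transpose.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following statements hold, even if $\tau=1$ and $B$ is a known multiple of the identity.
\begin{enumerate}
\item[(i)] Let $\ell\ge1$ and $R\ge1/c$. Suppose that for every regular pair with $\|Z\|\le1$, $\gamma>0$ and $\CC\le R$, an algorithm returns within $q$ products, with probability at least $2/3$, an $\ell$-dimensional $\widetilde\X$ with $\|\sin\Theta(\widetilde\X,\X_\ell)\|\le1/2$. Then $q\ge c\ell R$.
\item[(ii)] Let $0<\varepsilon\le c$. Suppose that for every regular pair with $\|Z\|\le1$, an algorithm attains \eqref{gapfree} with $\|Z\tilde x\|=1$ within $q$ products, with probability at least $2/3$. Then $q\ge c/\varepsilon$.
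\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge22\ell$, let $G\in\mathbb{R}^{(n-\ell)\times n}$ be standard Gaussian, and let $\mathcal N$ be its null space. Denote by $P_{\mathcal W}$ the orthogonal projector onto a subspace $\mathcal W$. We first claim that after $q\le n/22$ multiplications by $G$ or $G^T$, an $\ell$-dimensional output satisfies $\|\sin\Theta(\widetilde\X,\mathcal N)\|\le1/2$ with probability at most $1/6$.

Fix the random choices of the algorithm. Treat a basis of $\widetilde\X$ as $\ell$ further queries to $G$, and after each query $Gv$ reveal $G^TGv$ as well. After $j$ queries, $G$ is known on a subspace $\mathcal V$, and $G^T$ is known on a subspace $\mathcal U\supseteq G\mathcal V$, both of dimension at most $j$. Each multiplication exposes at most one new column or row in orthonormal bases determined by the past. By induction and rotational invariance, $P_{\mathcal U^\perp}G$ is therefore a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$, conditionally on the past.

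The subspace $\mathcal W=\{z\in\mathcal V^\perp:P_{\mathcal U}Gz\in G\mathcal V\}$ is determined by the past and has dimension at least $n-2j$. Moreover,
\[
\mathcal N':=P_{\mathcal V^\perp}\mathcal N=\{z\in\mathcal W:P_{\mathcal U^\perp}Gz=0\}.
\]
So $\mathcal N'$ has dimension at most $\ell$ almost surely, and its conditional law is invariant under the orthogonal group of $\mathcal W$. If the next query adds the unit vector $v\in\mathcal V^\perp$ to $\mathcal V$, then $\|P_{\mathcal N}v\|^2\le\|P_{\mathcal N'}v\|^2$, and the latter has conditional expectation at most $\ell/(n-2j)$. The final $\mathcal V$ contains $\widetilde\X$. Summing over the $q+\ell\le n/11$ queries gives
\[
\mathbb{E}\operatorname{tr}(P_{\widetilde\X}P_{\mathcal N})\le\frac{\ell(q+\ell)}{n-2(q+\ell)}\le\frac\ell8 .
\]
Success requires this trace to be at least $3\ell/4$, so Markov's inequality proves the claim.

Now put $\mu=\ell/(72n)$, $\widehat G=G/(4\sqrt n)$, and
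\[
A=\begin{bmatrix}\widehat G\\\mu I\end{bmatrix},\qquad B=\mu I,\qquad\tau=1 .
\]
Each product with this pair needs at most one multiplication by $G$ or $G^T$. We use the standard bounds (see \cite[Appendix A]{hmt})
\[
\mathbb{P}\{\|G\|>3\sqrt n\}\le e^{-n/2},\qquad
\mathbb{P}\{\|G^\dagger\|\ge t\}\le\frac1{\sqrt{2\pi(\ell+1)}}\left(\frac{e\sqrt n}{(\ell+1)t}\right)^{\ell+1}
\]
with $t=9\sqrt n/\ell$. They show that, with probability at least $0.9$, the $n-\ell$ singular values of $\widehat G$ lie in $[2\mu,3/4]$. On this event $\|Z\|\le1$, $\kappa=1/(\sqrt2\mu)$, $\sigma_1=\dots=\sigma_\ell=1$ and $\X_\ell=\mathcal N$. All other $\sigma_i$ are at least $\sqrt5$. Hence $\gamma>1/3$ and $\CC\le\kappa/\gamma\le153n/\ell$.

For (i), take $n=\lfloor\ell R/153\rfloor$. The algorithm succeeds with probability at least $0.9\cdot2/3>1/6$, so $q>n/22$.

For (ii), take $\ell=1$ and $n=\lfloor1/(1440\varepsilon)\rfloor$, so that $\varepsilon\le\mu/20$. On the above event, \eqref{gapfree} gives $|\tilde\varphi-\pi/4|\le\varepsilon\kappa<0.036$, and so $\tan\tilde\varphi\le1.08$. For $x=\tilde x/\|\tilde x\|$, relation \eqref{berr} implies $\|(A+E)x\|=\tan\tilde\varphi\,\|(B+F)x\|$. Thus $\|Ax\|\le1.08(\mu+\varepsilon)+\varepsilon\le1.2\mu$ and $\|\widehat Gx\|\le\mu$. This gives $\sin\angle(x,\mathcal N)\le1/2$, and again $q>n/22$.
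\end{proof}

These are worst-case statements, with $n$ of order $\ell R$ and $1/\varepsilon$, respectively. A particular pair can be easier, for example when its spectrum is clustered or a preconditioner is available.

\section{Conclusions}\label{sec:7}

We have determined, up to logarithmic factors, the worst-case number of products needed for the GSVD components closest to a target. It is $\ell\CC$ for $\ell$ components separated from the rest by a gap. It is $1/\varepsilon$ for one component with backward error $\varepsilon$ in the sense of \eqref{gapfree}. Neither the factor $\kappa^2$ of the JD correction equation nor the product $\kappa/\gamma$ of nested iterations has to be paid when $\CC$ is smaller. Both upper bounds rest on a multilevel sweep that solves the indefinite shifted systems at a cost nearly linear in $\|Z_\varphi K_\varphi^{-1}\|$.

The constants and the powers of the logarithms have not been optimized, and we report no numerical experiments. A rounding error analysis of the sweep, and its use as a preconditioner inside a thick-restart JD algorithm, remain to be studied.

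\end{document}
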